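# A SHORT PROOF OF THE KANTOROVICH-TYPE THEOREM FOR THE FACTORIZATION UPDATE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Bai and Wang's Kantorovich-type theorem for the sparse factorization update algorithm. As in their work, the Jacobian and its sparse triangular factors are Lipschitz continuous, the factors are bounded, and the initial data satisfy explicit inequalities. We show that each step is then at most half as long as the previous one, so no majorizing sequence is needed. The proof also removes a constant $\rho_2$ on which the original argument depends and which need not exist. The part of the theorem about the chord iteration tacitly requires the iterates to stay in the domain of the hypotheses. We state this condition and show that it cannot be dropped.

## §1. Introduction

Consider a sparse system of nonlinear equations

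$$F(x)=0,\qquad F:D\subset R^n\longrightarrow R^n. \tag{1.1}$$

Johnson and Austria [1] solved (1.1) by updating the factors of an approximate Jacobian $H^{-1}U$. Bai and Wang studied a sparse version, the factorization update algorithm, and gave a Kantorovich-type theorem for it [2, Theorem 3.2], along the lines of Dennis's analysis of Broyden's method [3]. Their proof uses four lemmas, two of them quoted from other papers, an accumulated error estimate, Kantorovich's majorizing principle and a scalar majorizing sequence. We know of no other proof. The related work of Chadee [4] and Martínez [5], whose texts we could not consult, is to our knowledge concerned with local convergence.

In this paper we prove the theorem with the contraction principle, the Banach perturbation lemma and a geometric series. The main observation is that averaging each row of the exact factors along a suitable curve gives sparse factors that satisfy the secant equation exactly. The update is a projection, so it cannot move away from them. This replaces the inequality $\|s\|\le\rho_2\|v(i)\|$ of [2, Lemma 2.2], which is false in general (see §4).

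Viewing the update as a projection and comparing with an averaged Jacobian are standard for Schubert's method (see [6, 7]). The construction of our curves is related to Polyak's principle that regular smooth images of small balls are convex [8]. No result of [1–8] is used below.

We now fix the notation. Let $P$ be a set of off-diagonal positions. Let $\mathcal L$ and $\mathcal U$ be the sets of unit lower triangular and of upper triangular matrices that vanish on $P$. For $s,y\in R^n$, let $y(i)$ keep the components $y_j$ with $j<i$, $(i,j)\notin P$, and let $s(i)$ keep the components $s_j$ with $j\ge i$, $(i,j)\notin P$. All other components are set to zero. (Thus the nonzero positions in [2] are understood structurally, as Lemma 2.1 there requires.) Put $v(i)=y(i)+s(i)$.

One step of the algorithm takes $x$, $H\in\mathcal L$, $U\in\mathcal U$ to $x_+$, $H_+\in\mathcal L$, $U_+\in\mathcal U$, where

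$$Us=-HF(x),\qquad x_+=x+s,\qquad y=F(x_+)-F(x), \tag{1.2}$$

$$H_+=H-\sum_{i=1}^n\tau_ie_iy(i)^T,\qquad U_+=U+\sum_{i=1}^n\tau_ie_is(i)^T,\qquad \tau_i=\frac{(Hy-Us)_i}{\|v(i)\|^2}. \tag{1.3}$$

Here $e_i$ is the $i$-th unit vector, and $\tau_i=0$ if $v(i)=0$. The successive values are written $x^{(k)},s^{(k)},H_k,U_k$, and $B_k=H_k^{-1}U_k$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\bar N(x,r)$ is a closed ball.

The standing assumptions are those of [2, Theorem 3.2]. On an open convex set $D_0\subset D$, the derivative $F'$ exists and has Lipschitz constant $\gamma>0$. For each $x\in D_0$ there are $H(x)\in\mathcal L$ and $U(x)\in\mathcal U$ with $H(x)F'(x)=U(x)$ and

$$\max\{\|H(x)^{-1}\|_F,\|H(x)\|_F,\|U(x)\|_F\}\le a_1. \tag{1.4}$$

In particular $a_1\ge\sqrt n$. Part b) of the theorem is stated, here as in [2], in terms of a Lipschitz constant $\bar\gamma$ of the factors, that is, a number with

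$$\|H(x)-H(z)+U(x)-U(z)\|_F\le\bar\gamma\|x-z\|,\qquad x,z\in D_0. \tag{1.5}$$

## §2. Preliminaries

We store a pair of factors in the single matrix $W=I-H+U$, and define $W(x)$, $W_k$, $W_+$, $\hat W$ in the same way. For the difference of two pairs,

$$\|\Delta W\|_F^2=\|\Delta H\|_F^2+\|\Delta U\|_F^2=\|\Delta H+\Delta U\|_F^2 .$$

The Banach lemma is used in this form: if $\|X^{-1}\|\le c$ and $c\|Y-X\|\le\theta<1$, then $Y$ is nonsingular and $\|Y^{-1}\|\le c/(1-\theta)$.

**Lemma 2.1.** *If $x\in D_0$, $H\in\mathcal L$, $U\in\mathcal U$ and $\|W-W(x)\|_F\le\varepsilon<1/a_1$, then*

$$\|H^{-1}U-F'(x)\|\le\frac{a_1^3\varepsilon}{1-a_1\varepsilon}.$$

*Proof.* With $\Delta H=H-H(x)$ and $\Delta U=U-U(x)$,

$$H^{-1}U-F'(x)=H^{-1}\big[\Delta U-\Delta H\,H(x)^{-1}U(x)\big].$$

The Banach lemma gives $\|H^{-1}\|\le a_1/(1-a_1\varepsilon)$. The last column of $\Delta H$ is zero, so the last row of $H(x)^{-1}$, which contains an entry 1, does not contribute. By the Cauchy–Schwarz inequality, the bracket therefore has norm at most

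$$\|\Delta U\|_F+a_1\sqrt{a_1^2-1}\,\|\Delta H\|_F\le\sqrt{1+a_1^4-a_1^2}\;\varepsilon\le a_1^2\varepsilon.\qquad\square$$

The next lemma is a mean value theorem for the factors.

**Lemma 2.2.** *Assume (1.5). Let $\Omega=\bar N(x^{(0)},r)\subset D_0$, let $A=F'(x^{(0)})$ be nonsingular, and suppose that*

$$\kappa:=a_1^2\|A^{-1}\|\gamma r\le\frac1{3\sqrt n}. \tag{2.1}$$

*If $\bar N(x,\|s\|)\subset\Omega$, $x_+=x+s$ and $y=F(x_+)-F(x)$, then there are $\hat H\in\mathcal L$, $\hat U\in\mathcal U$ with*

$$\hat Hy=\hat Us,\qquad \max\{\|\hat W-W(x)\|_F,\ \|\hat W-W(x_+)\|_F\}\le\tfrac23\bar\gamma\|s\|.$$

*Proof.* Fix a row index $i$. We first join $x$ to $x_+$ by a curve $z(t)=x+ts+u(t)$, $0\le t\le1$, such that

$$F_j(z(t))=F_j(x)+ty_j\quad(j<i),\qquad z_j(t)=x_j+ts_j\quad(j\ge i). \tag{2.2}$$

Let $A_i$ be the leading block of $A$ of order $i-1$. By triangularity, its inverse is the product of the leading blocks of $U(x^{(0)})^{-1}=A^{-1}H(x^{(0)})^{-1}$ and $H(x^{(0)})$. So the $n\times n$ matrix $C=\operatorname{diag}(A_i^{-1},0)$, with $C=0$ for $i=1$, has norm at most $a_1^2\|A^{-1}\|$. The map $R(z)=F(z)-Az$ has Lipschitz constant $\gamma r$ on $\Omega$, so $CR$ has Lipschitz constant $\kappa$. Conditions (2.2) are equivalent to

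$$u=T_t(u):=C\big[(1-t)R(x)+tR(x_+)-R(x+ts+u)\big].$$

On the ball $\|u\|\le t(1-t)\|s\|/\sqrt n$ we have $x+ts+u\in\bar N(x,\|s\|)$ and

$$\|T_t(u)\|\le\kappa\big[(1-t)\|ts+u\|+t\|(1-t)s-u\|\big]\le3\kappa\,t(1-t)\|s\|.$$

By (2.1), $T_t$ is a contraction of this ball into itself. Let $u(t)$ be its fixed point. Then $u(0)=u(1)=0$, and $u$ is Lipschitz continuous because

$$\|u(t)-u(t')\|\le\kappa\big(2\|s\|\,|t-t'|+\|u(t)-u(t')\|\big).$$

By (2.2), row $i$ of the identity $H(z)F'(z)z'=U(z)z'$ reads, for almost every $t$,

$$\frac{d}{dt}F_i(z(t))+\sum_{j<i}H_{ij}(z(t))\,y_j=\sum_{j\ge i}U_{ij}(z(t))\,s_j .$$

Define row $i$ of $\hat H$ and of $\hat U$ as the integral over $[0,1]$ of row $i$ of $H(z(t))$ and of $U(z(t))$. Doing this for every $i$ gives $\hat H\in\mathcal L$, $\hat U\in\mathcal U$ and $\hat Hy=\hat Us$.

Finally, let $\bar W=\int_0^1W(x+ts)\,dt$. Each row of $\hat W-\bar W$ has norm at most $\bar\gamma\int_0^1\|u(t)\|\,dt\le\bar\gamma\|s\|/(6\sqrt n)$, so $\|\hat W-\bar W\|_F\le\frac16\bar\gamma\|s\|$. By (1.5), $\bar W$ is within $\frac12\bar\gamma\|s\|$ of both $W(x)$ and $W(x_+)$. $\square$

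## §3. Kantorovich-Type Analysis

We first bound the growth of the error in the factors during one step.

**Theorem 3.1.** *Under the assumptions of Lemma 2.2, the update (1.3) of any $H\in\mathcal L$, $U\in\mathcal U$ satisfies*

$$\|W_+-W(x_+)\|_F\le\|W-W(x)\|_F+\tfrac43\bar\gamma\|s\|.$$

*Proof.* Let $w_i$ and $\hat w_i$ be the $i$-th rows of $W$ and $\hat W$. We have $(Hy-Us)_i=y_i-\langle w_i,v(i)\rangle$, and likewise $0=y_i-\langle\hat w_i,v(i)\rangle$. Hence $(Hy-Us)_i=\langle\hat w_i-w_i,v(i)\rangle$. The update adds $\tau_iv(i)$ to $w_i$, so it removes from $w_i-\hat w_i$ its component along $v(i)$. Thus $\|W_+-\hat W\|_F\le\|W-\hat W\|_F$. Lemma 2.2 and the triangle inequality finish the proof. $\square$

We come to the main theorem. The quantities $h',r'_\pm,p,R_0,\delta,l,h,r$ are those of [2].

**Theorem 3.2.** *Let the standing assumptions hold. Let $x^{(0)}\in D_0$, $H_0\in\mathcal L$, a nonsingular $U_0\in\mathcal U$ and positive numbers $a_2,a_3,a_4$ satisfy*

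$$\|B_0^{-1}\|_F\le a_2,\qquad\|B_0^{-1}F(x^{(0)})\|\le a_3,\qquad\|W_0-W(x^{(0)})\|_F\le a_4 .$$

a) *Suppose that $a_1a_4[1+\sqrt2a_2(1+a_1^2)]<1$, and put*

$$\sigma=\frac{\sqrt2a_1a_2a_4(1+a_1^2)}{1-a_1a_4},\qquad h'=\frac{\gamma a_2a_3}{(1-\sigma)^2},\qquad r'_\pm=\frac{1-\sigma}{\gamma a_2}\big(1\pm\sqrt{1-2h'}\big).$$

*If $h'\le1/2$ and $\bar N(x^{(0)},r'_-)\subset D_0$, then $F$ has a zero $x^*\in\bar N(x^{(0)},r'_-)$ and no other zero in $S=D_0\cap\bar N(x^{(0)},r'_+)$. For any $\bar x^{(0)}\in S$, the chord iterates*

$$\bar x^{(k+1)}=\bar x^{(k)}-U_0^{-1}H_0F(\bar x^{(k)})$$

*converge to $x^*$, provided they stay in $D_0$. They do stay in $D_0$ whenever $\bar N(x^{(0)},\|\bar x^{(0)}-x^{(0)}\|)\subset D_0$.*

b) *Let $\bar\gamma$ satisfy (1.5), let $\gamma_0\ge\max\{\gamma,\bar\gamma\}$, and put*

$$p=1+3\sqrt2a_2(1+a_1^2),\qquad R_0=\frac{1-a_1a_4p}{\gamma_0a_1p},\qquad K=\frac{\sqrt2a_1(1+a_1^2)}{1-a_1(a_4+\gamma_0R_0)},$$

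$$\delta=Ka_4,\qquad l=\max\{\gamma_0,K\gamma_0\},\qquad h=\frac{a_2a_3l}{(1-3a_2\delta)^2},\qquad r=\frac{1-3a_2\delta}{3a_2l}\big(1-\sqrt{1-6h}\big).$$

*If $3a_2\delta<1$, $h\le1/6$ and $\Omega=\bar N(x^{(0)},r)\subset D_0$, then the algorithm is well defined, and its iterates stay in $\Omega$ and converge to a zero $x^*\in\Omega$ of $F$. Moreover, $q=\frac32a_2(\delta+lr)$ satisfies $q\le1/2$ and*

$$\|s^{(k+1)}\|\le q\|s^{(k)}\|,\qquad\|x^{(k)}-x^*\|\le q^kr,\qquad k\ge0.$$

The value $\gamma_0=\max\{\gamma,\frac12\gamma\rho_2a_1+\bar\gamma\}$ of [2] is admissible for every $\rho_2\ge0$, so b) contains the original statement. The proviso on the chord iterates in a) is not written in [2], but that assertion is false without it (Example 4.2).

*Proof.* a) The hypothesis gives $a_1a_4<1$ and $0<\sigma<1$. The numbers $r'_\pm$ are the roots of $a_3+\sigma t+\frac12\gamma a_2t^2=t$. Let $G(x)=x-B_0^{-1}F(x)$. By Lemma 2.1,

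$$\sigma_0:=\|G'(x^{(0)})\|\le\frac{a_2a_1^3a_4}{1-a_1a_4}<\sigma .$$

Integrating $G'$ along a segment gives, for $x,z\in D_0$,

$$\|G(x)-G(z)\|\le\Big[\sigma_0+\tfrac12\gamma a_2\big(\|x-x^{(0)}\|+\|z-x^{(0)}\|\big)\Big]\|x-z\|.$$

Taking $z=x^{(0)}$ and using $\|G(x^{(0)})-x^{(0)}\|\le a_3$, we see that $G$ maps $D_0\cap\bar N(x^{(0)},t)$ into $\bar N(x^{(0)},t)$ for every $t\in[r'_-,r'_+]$. For $x\in S$ and $z\in\bar N(x^{(0)},r'_-)$, the bracket is at most

$$\theta:=\sigma_0+\tfrac12\gamma a_2(r'_++r'_-)=\sigma_0+1-\sigma<1 .$$

So $G$ is a contraction of $\bar N(x^{(0)},r'_-)$ into itself. Its fixed point $x^*$ is a zero of $F$, and $\|G(x)-x^*\|\le\theta\|x-x^*\|$ on $S$. This gives uniqueness. It also gives convergence, since chord iterates that stay in $D_0$ stay in $S$. For the last assertion take $t=\max\{r'_-,\|\bar x^{(0)}-x^{(0)}\|\}$.

b) Put $M=a_1p$. Since $a_1(a_4+\gamma_0R_0)=1/p$, we have $K=M/(3a_2)>1$. Hence $3a_2\delta=Ma_4$ and $3a_2l=M\gamma_0$. The definition of $r$ now gives $0<r\le R_0$ and $r=a_3+M(a_4+\frac12\gamma_0r)r$. Therefore

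$$q=\tfrac12M(a_4+\gamma_0r)\le\tfrac12,\qquad a_3\le(1-q)r. \tag{3.1}$$

Let $A=F'(x^{(0)})$. As $a_1a_4<1/p$ and $p-1\ge4a_1^2a_2$, Lemma 2.1 and the Banach lemma give

$$a_2\|B_0-A\|\le\tfrac14Ma_4\le\tfrac14,\qquad\|A^{-1}\|\le\tfrac43a_2. \tag{3.2}$$

Together with $\gamma r\le1/M\le1/(4a_1^3a_2)$, this yields $\kappa\le1/(3a_1)$, so (2.1) holds.

The $(n,n)$ entry of $A^{-1}$ is $1/U_{nn}(x^{(0)})$, so (3.2) also yields $a_1a_2\ge3/4$. Hence $a_2(1+a_1^2)\ge3/2$. Since $3\sqrt2>4+\frac29$, it follows that

$$p-\tfrac43\ge4a_2(1+a_1^2). \tag{3.3}$$

Put $\varepsilon=a_4+\frac43\gamma_0r$ and $\beta=\frac14M\varepsilon$. Then $\gamma r\le\varepsilon$, and $a_1\varepsilon\le4/(3p)<1$ by (3.1) and (3.3).

We show by induction that $s^{(k)}$ is defined and $\|s^{(k)}\|\le q^ka_3$. This holds for $k=0$. Assume it for all $k<m$, where $m\ge1$. By (3.1), these steps have total length at most $r$, so $\bar N(x^{(k)},\|s^{(k)}\|)\subset\Omega$ for $k<m$. Theorem 3.1 then gives $\|W_k-W(x^{(k)})\|_F\le\varepsilon$ for $k\le m$. For such $k$, and for $z\in\Omega$ with $\|z-x^{(k)}\|\le r$, Lemma 2.1 and (3.3) give

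$$\|B_k-F'(z)\|\le\frac{a_1^3\varepsilon}{1-4/(3p)}+\varepsilon\le\frac{(1+a_1^2)M\varepsilon}{p-4/3}\le\frac\beta{a_2}. \tag{3.4}$$

We use (3.4) twice. With $k=m$ and $z=x^{(0)}$, it combines with (3.2) and $q\le1/2$ to give

$$a_2\|B_m-B_0\|\le\beta+\tfrac14Ma_4=2(q-\beta)\le1-\beta/q .$$

So $B_m$, and with it $U_m$, is nonsingular, and $\|B_m^{-1}\|\le a_2q/\beta$. With $k=m-1$, it gives

$$\|F(x^{(m)})\|=\Big\|\int_0^1\big[F'(x^{(m-1)}+ts^{(m-1)})-B_{m-1}\big]s^{(m-1)}\,dt\Big\|\le\frac\beta{a_2}\|s^{(m-1)}\|. \tag{3.5}$$

Multiplying the two bounds, we get $\|s^{(m)}\|\le q\|s^{(m-1)}\|$, which closes the induction.

The iterates therefore converge to some $x^*\in\Omega$, with $\|x^{(k)}-x^*\|\le q^ka_3/(1-q)\le q^kr$. By (3.5), $F(x^*)=0$. $\square$

## §4. Examples

The two examples below explain the differences from [2]. They are not needed for the proof.

**Example 4.1** (the constant $\rho_2$ need not exist). Let $n=2$, let $P$ contain both off-diagonal positions, and take

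$$F(x)=(x_1+x_1^2,\ x_2+x_2^2)^T,\qquad D_0=(-\tfrac14,\tfrac14)^2,$$

with $0<x_1^{(0)}<x_2^{(0)}$, $H_0=I$ and $U_0=F'(x^{(0)})$. For $x^{(0)}$ near $0$, Theorem 3.2 b) applies with $\gamma_0=a_2=2$, $a_1=3$ and small $a_3,a_4$.

In each coordinate $j$, the algorithm takes one Newton step and then secant steps. The numbers $\xi_k=x_j^{(k)}/(1+x_j^{(k)})$ satisfy $\xi_1=\xi_0^2$ and $\xi_{k+1}=\xi_k\xi_{k-1}$. So $|s_j^{(k)}|\sim\xi_0^{f_k}$, where $f_k=1,2,3,5,\dots$ are Fibonacci numbers. At step $k$ we have $\|v(1)\|=|s_1^{(k)}|\ne0$, and $\xi_0$ is smaller for $j=1$ than for $j=2$. Hence $\|s^{(k)}\|/\|v(1)\|\to\infty$ while $s^{(k)}\to0$.

Thus [2, Lemma 2.2] fails even along the iterates. The step from (2.5) to (2.6) in its proof treats a generalized inverse as a left inverse.

**Example 4.2** (the proviso in a) cannot be dropped). Let $n=2$, $P=\emptyset$ and $D_0=\{x:|x_1|<1\}$. Let $F$ be a smooth map on $R^2$ with $F(x)=x$ on $D_0$ and $F(2,0)=0$. Take

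$$x^{(0)}=0,\qquad H_0=I,\qquad U_0=\begin{pmatrix}1&0.01\\0&1\end{pmatrix}.$$

The hypotheses of a) hold with $a_1=\sqrt2$, $a_2=2$, $a_3=0.1$, $a_4=0.01$ and $\gamma=0.001$. They give $r'_-<0.2$, $r'_+>800$ and $x^*=0$. The point $\bar x^{(0)}=(0,200)^T$ lies in the interior of $S$, but $\bar x^{(k)}=(2,0)^T\ne x^*$ for all $k\ge1$.
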